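\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,geometry}
\usepackage[colorlinks=true]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Exponent of $\ell_p$ Calibration\\ for Every Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bairaktari and Nguyen calibrate any $k$-class predictor to $\ell_p$ error $\eps$, nearly preserving its squared error, with $\tilde O(\eps^{-2q})$ samples, where $q=p/(p-1)$. This exponent diverges as $p\to1$, while the known lower bound for a fixed number of classes is $\Omega(\eps^{-2})$. We determine the optimal exponent for every $k$ and every $1<p<2$. It is $q\max\{\frac{k+1}{q+k-1},\frac23,\frac{k-2}{k-1}\}$ for $k\ge3$, and $\max\{\frac{3q}{q+1},\frac{2q^2}{5q-4}\}$ for $k=2$. The divergence is therefore unavoidable even for binary labels. We also determine the whole tradeoff between samples, calibration and accuracy, up to logarithmic factors. For $p$ near $1$, calibrating is easier than testing calibration with two classes, equally hard with three or four, and harder with five or more.
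\end{abstract}

\section{Introduction}

A predictor is calibrated if the labels of the inputs that receive a given prediction are distributed as that prediction says \cite{Daw}. Calibration alone is cheap, since predicting the overall label frequencies achieves it. The useful task is to calibrate a trained predictor $f$ while keeping its accuracy, and the basic question is how much data this takes.

Bairaktari and Nguyen \cite{BN} study this task under the $\ell_p$ calibration error. They divide the simplex into bins of width $1/\lambda$, multiply the bias of each class in each bin by the mass of the bin, and take the $\ell_p$ norm of these numbers. The case $p=1$ is the expected calibration error, and $p=\infty$ is the per-bin error of \cite{HJZ}. Let $q=p/(p-1)$. With $\lambda=\Theta(\eps^{-q})$, their algorithm reaches error $\eps$ from $\tilde O(\eps^{-2q})$ samples and increases the squared error by $\tilde O(\eps^{q})$.

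At $p=\infty$ this nearly matches the $\Omega(\eps^{-2})$ samples needed to estimate the bias of a coin. As $p$ approaches $1$, the gap between the two exponents grows without bound. One might blame the number of classes, because learning a distribution over very many labels in $\ell_p$ takes $\Theta(\eps^{-q})$ samples \cite{Wag}. With two, three or ten classes, however, that argument gives only $\eps^{-2}$. We close the gap for each number of classes.

\begin{thm}[Informal version of Theorem \ref{thm:main}]\label{thm:inf}
Fix $k\ge2$ and $1<p<2$. With the bins and the loss of accuracy allowed in \cite{BN}, calibrating a $k$-class predictor to $\ell_p$ error $\eps$ takes $\tilde\Theta(\eps^{-\Lambda(k,p)})$ samples, where
\[
\Lambda(k,p)=\begin{cases}
\max\left\{\dfrac{3q}{q+1},\ \dfrac{2q^2}{5q-4}\right\} & \text{if }k=2,\\[3mm]
q\cdot\max\left\{\dfrac{k+1}{q+k-1},\ \dfrac23,\ \dfrac{k-2}{k-1}\right\} & \text{if }k\ge3.
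\end{cases}
\]
\end{thm}

We always have $2q/5<\Lambda(k,p)<q$. For fixed $k$, the exponent of \cite{BN} can thus be more than halved, but it must remain of order $1/(p-1)$. We also show that testing whether the error is zero or exceeds $\eps$ has exponent $\max\{2,2q/3\}$ for every $k$. For $p\le9/7$, calibration is therefore polynomially easier than testing when $k=2$, has the same exponent when $k\in\{3,4\}$, and is polynomially harder when $k\ge5$. Here are some of the exponents.

\begin{center}
\begin{tabular}{c|c|ccccc|c}
$p$ & \cite{BN} & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=10$ & testing\\\hline
$3/2$ & $6$ & $9/4$ & $12/5$ & $5/2$ & $18/7$ & $11/4$ & $2$\\
$6/5$ & $12$ & $36/13$ & $4$ & $4$ & $9/2$ & $16/3$ & $4$\\
$11/10$ & $22$ & $242/51$ & $22/3$ & $22/3$ & $33/4$ & $88/9$ & $22/3$
\end{tabular}
\end{center}

Theorem \ref{thm:main} treats the allowed loss of accuracy as a free parameter $\gamma$. Our constants depend on $k$ and $p$, and we make no attempt to retain the logarithmic dependence on $k$ in \cite{BN}.

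\subsection{Our techniques}

Let $d=k-1$. Consider $N$ bins of equal mass spread over the simplex, each with bias $\pm\eta$. The $\ell_p$ error is about $\eta N^{-1/q}$. An algorithm can reduce it by learning the biases, which takes $N/\eta^2$ samples. It can also merge nearby bins so that their biases cancel, which costs about $N^{-2/d}$ in squared error.

The difficulty for a lower bound is that $\gamma$ is not the algorithm's only budget. A miscalibrated predictor can be made more accurate, and the gain can then be spent on merging. This works with far fewer samples than are needed to learn the biases, and it can be repeated at coarser and coarser scales. An accurate output therefore need not be close to $f$.

We bound the accuracy that any algorithm can gain from $n$ samples. To make this gain small, we mix the biased bins with about $n$ \emph{decoys}, which are unbiased bins of mass about $1/n$. Every bin that appears in the sample may be a decoy, and moving a decoy is expensive. A bin that does not appear is cheap to move, but nothing is known about its bias. As a result, the gain is at most of order
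\[
G=\frac{n\eta^4}{N}\min\left\{1,\frac nN\right\}.
\]
If $G\ll N^{-2/d}$, the gain does not pay for merging. If $G\ll1/n$, the algorithm cannot tell that there is anything to gain.

For two classes there is a further obstacle. Using a second family of much smaller biases, we show that moving the predictions by $r$ risks a loss of order $r/n$. This exceeds the usual cost $r^2$ when $r<1/n$, and it produces the exponent $2q^2/(5q-4)$.

A matching algorithm shows that there are no other obstacles. It passes once from fine scales to coarse ones. At each scale it either certifies that the light bins are calibrated, or gains enough accuracy from them to merge them. At the end it corrects the heavy bins individually.

\subsection{Related work}

The closest work is \cite{BN}, from which we take the problem and the observation that very light bins can be ignored. To our knowledge, the coin bound noted there is the only previous lower bound for this problem with fixed $k$. Waggoner \cite{Wag} studies learning and uniformity testing in $\ell_p$, and our term $N/\eta^2$ is his learning rate. Gopalan, Hu and Rothblum \cite{GHR} show that testing canonical calibration needs exponentially many samples in $k$.

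Hu, Tian and Yang \cite{HTY} show that online binary recalibration, with expected calibration error $\eps$ and excess squared error $\eps^2$, takes $\Theta(\eps^{-3})$ rounds. Like them, we place the given predictions on a grid and use accuracy to prevent merging. Their given predictions are the true conditional means, so no accuracy can be gained in expectation. In our batch setting such a predictor could be returned unchanged, which is why we must control the gain. Sun, Song and Hero \cite{SSH} give risk bounds for binary recalibration by binning. Tight bounds for multicalibration appear in \cite{CLNR,NR}. There the groups prevent merging, and the $L_p$ error of \cite{CLNR} keeps the bin mass outside the $p$th power.

Several of our tools come from distribution testing. Random signs appear in Paninski's lower bound \cite{Pan}. Heavy elements that mask light ones are the source of the exponent $2/3$ in closeness testing \cite{BFRSW,CDVV}. We use the form of that construction with independent types, due to Diakonikolas and Kane \cite{DK}, and our test statistic is an $\ell_2$ statistic of the kind used in these works. Lee et al.\ \cite{LHHD} relate calibration testing to two-sample testing. On the algorithmic side, converting a calibration violation into a lower squared error is the potential argument of \cite{HKRR}, and our last step is a variant of histogram binning \cite{ZE}.

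\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and $p\in(1,2)$, and let $d=k-1$ and $q=p/(p-1)>2$. The notations $O(\cdot)$ and $\lesssim$ hide constants depending only on $k$ and $p$. A tilde also hides powers of $L=\ln(1/\eps)$. We assume that $\eps$ is small enough in terms of $k$ and $p$. Unmarked norms are Euclidean.

A predictor is a function $g:\mathcal X\to\Delta_k$, where $\Delta_k$ is the probability simplex. Examples $(x,y)$ are drawn from an unknown distribution $D$, with $y$ a one-hot vector. We write $\Sq(g)=\E\|g(x)-y\|^2$, and $\pi$ for the Euclidean projection onto $\Delta_k$.

For an integer $\lambda$, the bin of $z\in\Delta_k$ is $R(z)=(\lfloor\lambda z_i\rfloor/\lambda)_{i\le k}$. The \emph{mass} and the \emph{residual} of a bin $v$ under $g$ are
\[
\mu_v=\P[R(g(x))=v],\qquad \xi_v=\E\big[(y-g(x))\,\mathbb I[R(g(x))=v]\big].
\]
Note that $\|\xi_v\|\le\sqrt2\mu_v$. The $\ell_p$ calibration error of \cite{BN} is $\Err_p(g)=(\sum_v\|\xi_v\|_p^p)^{1/p}$.

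We call $g$ \emph{binned} if it takes a single value $g_v$ in each bin $v$ that it uses. To \emph{snap} a predictor is to replace each prediction by a fixed representative of its bin, which makes the predictor binned. As in \cite{BN}, this changes $\Sq$ by at most $4/\lambda$, because $|\langle z-z',z+z'-2y\rangle|\le4/\lambda$ whenever $R(z)=R(z')$.

Besides standard concentration inequalities, we use two lower bounds. If $X_i$ are independent and centered, then symmetrization, Khintchine's inequality \cite{Sza} and Jensen's inequality give
\begin{equation}\label{eq:khin}
\E\Big|\sum_iX_i\Big|\ge\frac1{2\sqrt2}\,\E\Big(\sum_iX_i^2\Big)^{1/2}\ge\frac1{2\sqrt2}\Big(\sum_i(\E|X_i|)^2\Big)^{1/2}.
\end{equation}
The Paley--Zygmund inequality states that $\P[U\ge\E U/2]\ge(\E U)^2/(4\E U^2)$ for $U\ge0$.

\section{The Sample Complexity of Calibration under $\ell_p$ Error}\label{sec:main}

\begin{defn}
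An algorithm \emph{$(\eps,\gamma)$-calibrates} with a given probability if, for every $\mathcal X$, $f$ and $D$, it receives $f$ and independent samples from $D$, and with at least that probability returns a predictor $h$ satisfying
\[
\Err_p(h)\le\eps\qquad\text{and}\qquad\Sq(h)\le\Sq(f)+\gamma.
\]
\end{defn}

For real $N\ge1$, let $\eta_N=\eps N^{1/q}$. This is the bias at which $N$ equal bins have error about $\eps$. Define $\Phi(N)=N/\eta_N^2$ and $\Psi=\max\{\Psi_1,\Psi_2,\Psi_3,\Psi_4\}$, where
\[
\Psi_1(N)=\frac{N^{1-2/d}}{\eta_N^4},\quad
\Psi_2(N)=\frac{N^{1-1/d}}{\eta_N^2},\quad
\Psi_3(N)=\frac{N^{1/2}}{\eta_N^2},\quad
\Psi_4(N)=\frac{N^{2/3}}{\eta_N^{4/3}}.
\]
Here $\Phi$ is the number of samples needed to learn the biases, and $\Psi$ is the number needed to pay for a merge out of gained accuracy. The cost of a merge is described by the decreasing function
\[
\kappa(N)=\max\{N^{-2/d},\ N^{-1/d}/\Psi_4(N)\}.
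\]
For $\gamma\in(0,1]$, let $M$ be the largest $N\in[1,\eps^{-q}]$ with $\kappa(N)\ge\gamma$. Explicitly,
\begin{equation}\label{eq:M}
M=\begin{cases}\min\{\eps^{-q},\ \gamma^{-d/2}\}&\text{if }k\ge3,\\
\min\big\{\eps^{-q},\ \max\{\gamma^{-1/2},(\eps^4/\gamma^3)^{q/(5q-4)}\}\big\}&\text{if }k=2.\end{cases}
\end{equation}
Finally, let
\[
n^*(\eps,\gamma)=\max_{1\le N\le M}\min\{\Phi(N),\Psi(N)\}.
\]

\begin{thm}\label{thm:main}
Let $\gamma\in(0,1]$ and $\lambda\ge\max\{\eps^{-q},16/\gamma\}$.
\begin{enumerate}
\item Every algorithm that $(\eps,\gamma)$-calibrates with probability $0.99$ if $k\ge3$, or with probability $1-10^{-5}$ if $k=2$, needs $\Omega(n^*(\eps,\gamma))$ samples.
\item Some algorithm $(\eps,\gamma)$-calibrates with probability $1-\eps$ using $\tilde O(n^*(\eps,\gamma))$ samples.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:test}
Let $\lambda\ge\eps^{-q}$. Distinguishing $\Err_p(f)=0$ from $\Err_p(f)>\eps$ with probability $2/3$ takes $\tilde\Theta(\eps^{-\max\{2,2q/3\}})$ samples.
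\end{thm}

Both directions of the proofs use the following quantities, attached to a scale $N$ and a sample size $n$:
\begin{equation}\label{eq:scale}
m=\max\Big\{\frac1N,\frac1n\Big\},\qquad S_N=\frac{\eta_N^2}{N},\qquad G=\frac{nS_N^2}{m},\qquad\omega=\max\Big\{N^{-2/d},\frac1n\Big\}.
\end{equation}
We also let $N_*=\eps^{-dq/(d+q)}$, the solution of $\eta_N=N^{-1/d}$.

\begin{lem}\label{lem:rate}
\begin{enumerate}
\item[(a)] $\min\{\Phi,\Psi\}$ equals $\Phi$ on $[1,N_*]$ and $\Psi$ on $[N_*,\eps^{-q}]$. Moreover, $n^*=\Phi(M)$ if $M\le N_*$, and $n^*=\max\{\Phi(N_*),\Psi(M)\}$ otherwise.
\item[(b)] $\eps^{-2}\le n^*\le\eps^{-q'}$ for a constant $q'<q$. Changing $\eps$ and $\gamma$ by factors of at most $A$ changes $n^*$ by a factor of at most $A^{O(1)}$.
\item[(c)] If $n\ge\Psi(N)$, then $G\ge\omega$. If $n\le c\Psi(N)$ with $c\le1$, then $G\le c\omega$.
\item[(d)] $n^*(\eps,\eps^q)=\eps^{-\Lambda(k,p)}$.
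\end{enumerate}
\end{lem}

The parameters of \cite{BN} are $\lambda=\lceil2^{1/(p-1)}\eps^{-q}\rceil$ and $\gamma=\Theta(\eps^qL)$. Theorem \ref{thm:inf} therefore follows from Theorem \ref{thm:main} and parts (b) and (d).

Subsection \ref{sub:hard} constructs the hard instances and bounds what a sample reveals about them. Subsection \ref{sub:move} shows that a calibrated output must be far from $f$, and that no algorithm can afford to move that far. Subsection \ref{sub:alg} gives the algorithm. The lemmas and Theorem \ref{thm:test} are proved in the Appendix.

\subsection{The Hard Instances}\label{sub:hard}

We use two small constants, choosing first $c_1$ and then $c_2$. In the lemmas for the lower bound, hidden constants do not depend on either. The construction takes a $d$th power $N=j^d$ and a real number $n$, both sufficiently large, such that
\begin{equation}\label{eq:hyp}
N\le c_1\eps^{-q}\qquad\text{and}\qquad n\le c_2\Phi(N).
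\end{equation}

\paragraph{The predictor.} Let $\mathcal X=\{0,\dots,j-1\}^d$ and $r=1/(2kj)$. Set $f(x)_i=\frac1{2k}+rx_i$ for $i\le d$, and give the remaining probability to class $k$. Every coordinate of $f(x)$ is at least $1/(2k)$. Any two predictions differ by at least $r$ in some coordinate, and $r\ge2/\lambda$ because $j\le N\le c_1\lambda$.

\paragraph{The distributions.} Let $t=n/N$. Set $\theta=t$ if $t\le1/4$, and $\theta=0$ otherwise. For $b,b'\in[0,\frac1{4k}]$, the prior $\cP(b,b')$ treats the points $x$ independently.
\begin{itemize}
\item With probability $1-\theta$, the point is \emph{light}, with weight $w_x=1/N$ and bias $b_x=b$.
\item With probability $\theta$, it is a \emph{decoy}, with weight $w_x=1/n$ and bias $b_x=b'$.
\end{itemize}
Each point also receives an independent uniform sign $\sigma_x$. Let $W=\sum_xw_x$ and $u=(1,-1,0,\dots,0)$. The distribution $D$ draws $x$ with probability $w_x/W$, and draws its label from $f(x)+\sigma_xb_xu$. We have $w_x\ge1/N$, $\E w_x\le2/N$ and $\Var W\le1/n$. Hence
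\begin{equation}\label{eq:W}
W\ge1\qquad\text{and}\qquad\P[W>3]\le1/n.
\end{equation}

\paragraph{The sample.} Draw a Poisson number of samples with mean $nW$, and let $Z_x\in\mathbb Z^k$ count the labels seen at $x$. Given the weights and signs, the counts $Z_{x,i}$ are independent Poisson variables with means $nw_x(f(x)+\sigma_xb_xu)_i$.

A \emph{rule} is a predictor $h$ chosen as a function of $Z=(Z_x)_x$ and of independent randomness. Conditionally on $Z$ and $h$, the pairs $(w_x,\sigma_x)$ are independent, and the law of each depends only on $Z_x$. Define
\[
\varphi_x=\sigma_xw_xb_x,\qquad\bar\varphi_x=\E[\varphi_x\mid Z_x],\qquad\bar w_x=\E[w_x\mid Z_x],\qquad Y=\sum_x\frac{\bar\varphi_x^2}{\bar w_x}.
\]
The variable $Y$ controls the accuracy that a rule can expect to gain.

\begin{lem}\label{lem:info}
Suppose that $s=4k\max\{tb^2,b'^2\}\le1$. Under $\cP(b,b')$:
\begin{enumerate}
\item[(a)] The law of $Z$ is within total variation distance $2s/\sqrt m$ of its law under $\cP(0,0)$.
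\item[(b)] The variable $\tilde\sigma_x=\E[\sigma_x\mid Z_x,w_x]$ satisfies $\E[\tilde\sigma_x^2\mid w_x]\le6s$.
\item[(c)] $\E Y\le120s^2/(nm)$.
\item[(d)] $\E[\sqrt{w_x}\mid Z_x]\ge\sqrt{\bar w_x}/10$.
\end{enumerate}
\end{lem}

Our main prior is $\cP_1=\cP(25\eta_N,0)$. It is well defined because $\eta_N\le c_1^{1/q}$. For this prior, $s\lesssim nS_N\le c_2$, so
\begin{equation}\label{eq:P1}
s^2/m\lesssim nG\qquad\text{and}\qquad\E Y\lesssim G.
\end{equation}

\subsection{The Cost of Moving the Predictions}\label{sub:move}

Write $\delta_x=h(x)-f(x)$, and call $h$ \emph{far} if $\frac1N\sum_x\|\delta_x\|^2>r^2/256$.

\begin{lem}\label{lem:must}
Assume \eqref{eq:hyp}. For every rule $h$, the probability under $\cP_1$ that $\Err_p(h)\le\eps$ and $h$ is not far is $O(1/N+1/n)$.
\end{lem}

\begin{lem}\label{lem:cost}
Let $N\le c_1M$ and $n=c_2\min\{\Phi(N),\Psi(N)\}$. Suppose that a rule $h$ is far with probability at least $0.98$ under $\cP_1$. Then, under some prior $\cP(b,b')$, the event $\Sq(h)>\Sq(f)+\gamma$ has probability at least $1/2$ if $k\ge3$, and at least $1.4\cdot10^{-5}$ if $k=2$.
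\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
On a one-point domain, an output with $\Err_p(h)\le\eps$ reveals whether class $1$ has probability $\frac12+2\eps$ or $\frac12-2\eps$. This requires $\Omega(\eps^{-2})$ samples.

Let $N_1$ attain the maximum in the definition of $n^*$. Since $n^*\le N_1\eps^{-2}$, we may assume that $N_1$ exceeds any given constant. Let $N$ be the largest $d$th power that is at most $c_1N_1$, and let $n=c_2\min\{\Phi(N),\Psi(N)\}$. Then $n=\Omega(n^*)$, and in particular $n$ is large.

Suppose that an algorithm succeeds with the stated probability using at most $n/2$ samples. Run it on the Poisson sample in a uniformly random order, and return $f$ if the sample is too small. By Chebyshev's inequality, this gives a rule whose failure probability is larger by at most $4/n$. By Lemma \ref{lem:must}, the rule is far with probability at least $0.98$ under $\cP_1$. Lemma \ref{lem:cost} then contradicts its accuracy guarantee.
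\end{proof}

\subsection{A Matching Algorithm}\label{sub:alg}

In this subsection $n\le\eps^{-q}$ is a positive integer, and every step uses fresh samples. The first step examines the light bins at a scale $N$.

\begin{lem}\label{lem:est}
Let $g$ be a predictor and $N\ge1$. From $O(nL)$ samples, a procedure $\textsc{Estimate}(g,N)$ computes a set $F$ of bins, vectors $\hat\xi=(\hat\xi_v)_{v\in F}$ and a number $\hat S$ such that the following holds with probability $1-\eps^2$. The set $F$ contains every bin of mass at most $m$, contains no bin of mass above $4m$, and omits at most $N$ bins. Writing $\xi=(\xi_v)_{v\in F}$ and $S=\|\xi\|^2$,
\[
\|\hat\xi-\xi\|^2\le\frac1n,\qquad\langle\hat\xi,\xi\rangle\ge\frac S2-\frac m{2n},\qquad|\hat S-S|\le\frac S2+\frac{3\sqrt m}{n}.
\]
\end{lem}

Given these estimates for a binned $g$, the operation $\textsc{Merge}(g,N,\alpha)$ changes the prediction of each bin $v\in F$. It first moves $g_v$ to $g'_v=\pi(g_v+\alpha\hat\xi_v)$. It then rounds $g'_v$ to the grid of step $1/j$, where $j=\lceil N^{1/d}\rceil$, and snaps the result.

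To round, it draws an independent uniform $U_v\in[0,1)$ and replaces each partial sum $z$ of the coordinates of $g'_v$ by $\lfloor jz+U_v\rfloor/j$. The rounded vector lies in $\Delta_k$, has mean $g'_v$, and differs from $g'_v$ by at most $1/j$ in each coordinate.

\begin{lem}\label{lem:merge}
Suppose that the conclusions of Lemma \ref{lem:est} hold and $0<\alpha\le1/(32m)$. Then $\textsc{Merge}(g,N,\alpha)$ returns a binned predictor with $O(N)$ values. With probability $1-\eps^2$, it increases $\Sq$ by at most
\[
-\frac{\alpha S}2+O\left((\alpha+\alpha^2)\frac mn+L\Big(1+\frac1\alpha\Big)N^{-2/d}\right)+\frac4\lambda.
\]
\end{lem}

The last step corrects the bins that are visibly biased. It sends them to distinct bins, so that their estimation errors cannot accumulate.

\begin{lem}\label{lem:repair}
Let $g$ be binned, with masses $\mu_v$ and residuals $\xi_v$, and let $\lambda\ge n$. From $O(nL)$ samples, a procedure $\textsc{Repair}(g)$ returns $h$ such that, with probability $1-\eps^2$,
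\[
\Sq(h)\le\Sq(g)\qquad\text{and}\qquad\Err_p(h)\lesssim\Big(\sum_v\min\big\{\|\xi_v\|,\sqrt{\mu_v/n}\big\}^p\Big)^{1/p}.
\]
\end{lem}

\begin{algorithm}[H]
\caption{Calibration from Fine to Coarse Scales}\label{alg}
\textbf{Input:} predictor $f$, parameters $\eps,\gamma,\lambda$.

Let $n=\lceil n^*(\eps,\gamma)\rceil$, and let $C_1$ be a large constant.
\begin{enumerate}
\item Obtain $g$ by snapping $f$.
\item If $M<\eps^{-q}$, run $\textsc{Estimate}(g,M)$ and set $g\gets\textsc{Merge}\big(g,M,\min\{1,nM^{-1/d}\}/32\big)$.
\item For each $N\in\{N_*,2N_*,4N_*,\dots\}$ with $N\le M$, in decreasing order:

\quad Run $\textsc{Estimate}(g,N)$.

\quad If $\hat S>C_1LS_N$, set $g\gets\textsc{Merge}\big(g,N,\min\{1,nS_N\}/(32m)\big)$.
\end{enumerate}
\textbf{Output:} $h=\textsc{Repair}(g)$.
\end{algorithm}

Step 2 spends the allowance $\gamma$. Each merge in Step 3 is paid for by the accuracy that it gains.

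\begin{lem}\label{lem:alg}
If $\lambda\ge n$, then Algorithm \ref{alg} uses $O(nL^2)$ samples and, with probability $1-\eps$,
\[
\Err_p(h)\lesssim L^{3/2}\eps\qquad\text{and}\qquad\Sq(h)\le\Sq(f)+O(L\gamma)+8/\lambda.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Run Algorithm \ref{alg} with parameters $\eps/L^2$ and $\gamma/L^2$. By Lemma \ref{lem:rate}(b), its value of $n$ is $\tilde O(n^*(\eps,\gamma))=\tilde O(\eps^{-q'})$, which is at most $\lambda$. Now apply Lemma \ref{lem:alg}, and use $8/\lambda\le\gamma/2$.
\end{proof}

\section{Conclusion}

We have determined the sample complexity of accuracy-preserving $\ell_p$ calibration, up to logarithmic factors, for every fixed $k$ and $1<p<2$. At fixed $k$, the divergence as $p\to1$ comes from the small allowance $\gamma\approx\eps^q$. With $\gamma=\eps$, for example, $n^*\le M\eps^{-2}\le\eps^{-2-d/2}$ for every $p$.

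We leave open the joint dependence on $k$ and $\eps$ when $k$ grows slowly with $1/\eps$. Our lower bound also uses that the output is a function of $x$, as in \cite{BN}. A predictor that randomizes at prediction time can split a bin, which lowers the $\ell_p$ error, so that setting needs a separate analysis.

\appendix

\section{Proofs from Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
(a) The ratio $\Psi_1/\Phi=N^{-2/d}/\eta_N^2$ is at least $1$ exactly when $N\le N_*$. For $N\le\eps^{-q}$ we have $\eta_N\le1$, so $\Psi_2,\Psi_3,\Psi_4\le\Phi$. This proves the first claim. The second follows because $\Phi(N)=N^{1-2/q}\eps^{-2}$ is increasing, and a maximum of monomials attains its maximum over an interval at an endpoint.

(b) Taking $N=1$ gives the lower bound. The value $n^*$ is largest when $M=\eps^{-q}$. In that case
\begin{equation}\label{eq:ends}
\Phi(N_*)=\eps^{-q(d+2)/(d+q)}\qquad\text{and}\qquad\Psi(M)=\eps^{-q\max\{1-1/d,\,2/3\}},
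\end{equation}
and both exponents are below $q$. By \eqref{eq:M}, the stated change of parameters changes $M$ by a factor $A^{O(1)}$. The last claim follows because $\Phi$ and the $\Psi_i$ are monomials in $N$ and $\eps$.

(c) The two choices for $m$ and the two choices for $\omega$ give
\[
G/\omega=\min\{n/\Psi_1,\ (n/\Psi_2)^2,\ (n/\Psi_3)^2,\ (n/\Psi_4)^3\}.
\]

(d) For $k\ge3$ we have $M=\eps^{-q}$, and \eqref{eq:ends} applies. Let $k=2$. Then $M\ge\eps^{-q/2}\ge N_*$. The functions $\Psi_1,\Psi_2$ are decreasing, so their values at $M$ are at most $\Phi(N_*)=\eps^{-3q/(q+1)}$.

If $q\le4$, then $M=\eps^{-q/2}$. The exponents of $\Psi_3(M)$ and $\Psi_4(M)$ are $1+q/4$ and $(q+2)/3$. These numbers and $2q^2/(5q-4)$ are all at most $2<3q/(q+1)$.

If $q>4$, then $M=\eps^{-q(3q-4)/(5q-4)}$. The two exponents are $(3q^2+4q)/(10q-8)$ and $2q^2/(5q-4)$, and the second is larger.
\end{proof}

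\section{Proofs from Subsection \ref{sub:hard}}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Fix $x$. Let $P_{\pm}$ be the law of $Z_x$ when $x$ is light with sign $\pm1$, and let $P_0$ be its law when $x$ is light and unbiased. Put
\[
\bar P=\frac{P_++P_-}2,\qquad P_{\rm ev}=\bar P-P_0,\qquad P_{\rm odd}=\frac{P_+-P_-}2.
\]
Define $H_\pm,H_0,\bar H,H_{\rm ev},H_{\rm odd}$ in the same way for a decoy. Write $|z|=\sum_iz_i$ and $f_i=f(x)_i$. The total Poisson rate does not depend on the sign, so
\begin{equation}\label{eq:lr}
\frac{P_\sigma(z)}{P_0(z)}=\Big(1+\frac{\sigma b}{f_1}\Big)^{z_1}\Big(1-\frac{\sigma b}{f_2}\Big)^{z_2},\qquad
\frac{H_0(z)}{P_0(z)}=e^{t-1}t^{-|z|}.
\end{equation}
In particular, $P_{\rm odd}(0)=0$, and $P_{\rm ev}(z)=0$ whenever $|z|\le1$.

The Poisson generating function gives $\sum_zP_\sigma P_{\sigma'}/P_0=\exp(\sigma\sigma's_x)$, where $s_x=tb^2(1/f_1+1/f_2)\le s$. Therefore
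\begin{equation}\label{eq:chi}
\sum_z\frac{P_{\rm ev}^2}{P_0}=\cosh s_x-1\le s^2,\qquad\sum_z\frac{P_{\rm odd}^2}{P_0}=\sinh s_x\le2s.
\end{equation}
The first formula in \eqref{eq:lr} and the bounds \eqref{eq:chi} also hold for $H$, with $(t,b)$ replaced by $(1,b')$.

(a) If $\theta=0$, the $\chi^2$ divergence between the two laws of $Z_x$ is at most $s^2$, and $N\le4/m$. If $\theta=t$, the reference law is at least $tH_0$, and $H_0(z)\ge P_0(z)/(et^2)$ for $|z|\ge2$. The divergence is then at most
\[
2\sum_z\frac{P_{\rm ev}^2}{tH_0}+2\sum_z\frac{t^2H_{\rm ev}^2}{tH_0}\le(2e+2)ts^2\le8ts^2,
\]
and $Nt=1/m$. In both cases the divergences sum over $x$ to at most $8s^2/m$. This sum bounds the Kullback--Leibler divergence between the product laws, and Pinsker's inequality gives (a).

(b) For a light point, the quantity equals $\sum_zP_{\rm odd}^2/\bar P$. The terms with $\bar P\ge P_0/2$ contribute at most $4s$. For the other terms,
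\[
P_{\rm odd}^2/\bar P\le\bar P\le P_0/2\le2P_{\rm ev}^2/P_0,
\]
so they contribute at most $2s^2$. The same argument applies to a decoy.

(c) Suppose that $\theta=t$ and $z\ne0$. Since $b,b'\le f_i/2$, formula \eqref{eq:lr} gives $\bar P(z)\le(3/2)^{|z|}P_0(z)$ and $\bar H(z)\ge2^{-|z|}H_0(z)$. The posterior odds of being a decoy are thus at least $t/(e(3t)^{|z|})\ge1/(3e)$. Hence
\begin{equation}\label{eq:decoy}
\P[x\text{ is a decoy}\mid Z_x=z]\ge1/10.
\end{equation}
It follows that $\bar w_x\ge m/10$ whenever $Z_x\ne0$. This also holds if $\theta=0$, when $\bar w_x=1/N\ge m/4$. If $Z_x=0$, then $\bar\varphi_x=0$.

Both types satisfy $w_xb_x^2\le s/n$. By Jensen's inequality and (b),
\[
\E\bar\varphi_x^2\le\E[w_x^2b_x^2\tilde\sigma_x^2]\le\frac{6s^2}n\E w_x\le\frac{12s^2}{nN}.
\]
Multiplying by $10/m$ and summing over $x$ gives (c).

(d) This is trivial if $\theta=0$, so let $\theta=t$. If $Z_x\ne0$, use \eqref{eq:decoy} and $\bar w_x\le1/n$. If $Z_x=0$, the posterior probability of a decoy is at most $t$. Then $\bar w_x\le2/N$, while $w_x\ge1/N$.
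\end{proof}

\section{Proofs from Subsection \ref{sub:move}}

\begin{proof}[Proof of Lemma \ref{lem:must}]
Call $x$ \emph{missed} if it is light and $\sigma_x\delta_{x,1}\le0$. Given $Z$ and $h$, points are missed independently, and $x$ is missed with probability at least
\[
\tau_x=\min_{\sigma=\pm1}\P[x\text{ is light},\ \sigma_x=\sigma\mid Z_x].
\]
The variables $\tau_x\in[0,1]$ are independent. By Lemma \ref{lem:info}(b), for small $c_2$,
\[
\E\tau_x=\frac{1-\theta}2\,\E\big[1-|\tilde\sigma_x|\ \big|\ x\text{ is light}\big]\ge\frac38(1-\sqrt{6s})\ge\frac13.
\]
Apply Chebyshev's inequality to $\sum_x\tau_x$, and then conditionally to the number of missed points. With probability $1-O(1/N)$, at least $N/4$ points are missed.

Suppose that this happens, that $W\le3$, and that $h$ is not far. At most $N/16$ points have $\|\delta_x\|>r/4$. The remaining points lie in distinct bins, because any two of their predictions differ by at least $r/2\ge1/\lambda$ in some coordinate. At most $N/16$ of them share a bin with a point of the first kind.

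Thus at least $N/8$ missed points are alone in their bins. The residual of each such bin has first coordinate at least $25\eta_N/(3N)$ in absolute value. Therefore
\[
\Err_p(h)\ge\Big(\frac N8\Big)^{1/p}\frac{25\eta_N}{3N}\ge\frac{25}{24}\eps.
\]
Together with \eqref{eq:W}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Under any of our priors,
\[
B:=W\big(\Sq(h)-\Sq(f)\big)=\sum_x\big(w_x\|\delta_x\|^2-2\varphi_x\langle\delta_x,u\rangle\big).
\]
By \eqref{eq:W}, it suffices to bound $\P[B>3\gamma]$ from below and subtract $1/n$. Let $T=\sum_x\bar w_x\|\delta_x\|^2$. If $h$ is far, then $T>r^2/256$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big|\sum_x\bar\varphi_x\langle\delta_x,u\rangle\Big|\le\sqrt{2TY}.
\end{equation}

Lemma \ref{lem:rate}(c) gives $G\le c_2\omega$. Both monomials in $\kappa$ have degree at most $-1/d$ in $N$, so $\gamma\le\kappa(M)\le c_1^{1/d}\kappa(N)$. For small $c_1$ it follows that
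\begin{equation}\label{eq:gamma}
3\gamma<r^2/2048\qquad\text{whenever }\kappa(N)=N^{-2/d}.
\end{equation}
Fix a large constant $K$ before choosing $c_2$. There are three cases.

\medskip\noindent\emph{Case 1: $\kappa(N)=N^{-2/d}$ and $nN^{-2/d}\ge K$.}
Here the gain is too small. Work under $\cP_1$. We have $\omega=N^{-2/d}$, so $\E Y\lesssim c_2r^2$ by \eqref{eq:P1}. With probability at least $0.88$, the rule is far and $4Y\le r^2/2048$. Condition on such $Z$ and $h$. By \eqref{eq:cs},
\[
\E B\ge T-2\sqrt{2TY}\ge T/2-4Y.
\]

The terms of $B$ are independent. The weight $w_x$ is either deterministic or at most $1/n$, and $\|\delta_x\|^2\le2$. So the variance of $w_x\|\delta_x\|^2$ is at most $2\bar w_x\|\delta_x\|^2/n$. Since $\varphi_x^2\le w_x/n$, the variance of $2\varphi_x\langle\delta_x,u\rangle$ is at most $8\bar w_x\|\delta_x\|^2/n$. Hence $\Var B\le20T/n$.

By Chebyshev's inequality, $B\ge T/4-4Y\ge r^2/2048$ except with probability $320/(nT)=O(1/K)$, which is at most $0.1$. By \eqref{eq:gamma}, the unconditional probability of $B>3\gamma$ is at least $0.79$.

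\medskip\noindent\emph{Case 2: $\kappa(N)=N^{-2/d}$ and $nN^{-2/d}<K$.}
Here the rule cannot detect the biases. We have $nG\le c_2K$. By Lemma \ref{lem:info}(a) and \eqref{eq:P1}, the laws of $Z$ under $\cP_1$ and $\cP(0,0)$ are within distance $0.01$. So $h$ is far with probability at least $0.97$ under $\cP(0,0)$. Under that prior $\varphi_x=0$, and every far predictor has $B>r^2/256>3\gamma$.

\medskip\noindent\emph{Case 3: $\kappa(N)>N^{-2/d}$.}
Then $N^{2/3}\le\Psi_4(N)<N^{1/d}$, which forces $k=2$ and $\Psi_4<N$. Since
\[
\Psi_3^2=\Psi_4^3/N,\qquad\Psi_2\le\Psi_3,\qquad\Psi_1=(\Psi_4/N)^3,
\]
we have $\Psi=\Psi_4\le\Phi$. Consequently,
\[
c_2N^{2/3}\le n=c_2\Psi_4\le c_2N,\qquad m=\omega=\frac1n,\qquad\gamma\le\kappa(N)=\frac{c_2}{Nn}.
\]
As in Case 2, the rule is far with probability at least $0.97$ under $\cP(0,0)$.

We pass to the prior $\cP(\zeta\sqrt N/n,\ \zeta/\sqrt n)$, where $\zeta$ is a small absolute constant chosen before $c_2$. Both biases are at most $1/8$ when $n$ is large, because $\sqrt N/n\le N^{-1/6}/c_2$ and $N\ge n$. For this prior,
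\[
s=8\zeta^2/n\qquad\text{and}\qquad|\varphi_x|=\zeta\sqrt{w_x}/n.
\]
By Lemma \ref{lem:info}(a), the rule is still far with probability at least $0.96$. By Lemma \ref{lem:info}(c), $\E Y\lesssim\zeta^4/n^2$. So with probability at least $0.86$, the rule is far and $\sqrt Y\le\zeta/(480n)$. Condition on such $Z$ and $h$, and put
\[
X=\sum_x\varphi_x\langle\delta_x,u\rangle,\qquad V=\frac\zeta n\sqrt{2T}.
\]

Since $k=2$, we have $\langle\delta_x,u\rangle^2=2\|\delta_x\|^2$, and therefore $\Var X\le V^2$. By \eqref{eq:cs}, $|\E X|\le V/480$. Lemma \ref{lem:info}(d) and the bound $|\bar\varphi_x|\le\sqrt{Y\bar w_x}$ give
\[
\E|\varphi_x-\bar\varphi_x|\ge\frac{\zeta\sqrt{\bar w_x}}{20n}.
\]
Inequality \eqref{eq:khin} now yields $\E|X-\E X|\ge V/60$.

The positive part of $\E X-X$ thus has mean at least $V/120$ and second moment at most $V^2$. By the Paley--Zygmund inequality, it is at least $V/240$ with probability at least $240^{-2}$. On that event,
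\[
B\ge-2X\ge\frac V{240}\gtrsim\frac{\zeta r}n=\frac{\zeta}{4Nn},
\]
so $B>3\gamma$ for small $c_2$. Finally, $0.86\cdot240^{-2}-1/n\ge1.4\cdot10^{-5}$ for large $n$.
\end{proof}

\section{Proofs from Subsection \ref{sub:alg}}

A \emph{batch} consists of $n'=\lceil CnL\rceil$ fresh samples, where $C$ is a large constant. Since $n\le\eps^{-q}$, we can take union bounds over $O(n)$ events by increasing $C$.

\begin{proof}[Proof of Lemma \ref{lem:est}]
With probability $1-\eps^3$, the empirical masses in a batch satisfy
\begin{equation}\label{eq:mass}
|\hat\mu_v-\mu_v|\le\tfrac12\max\{\mu_v,1/n\}\qquad\text{for all }v.
\end{equation}
For the at most $8n$ bins of mass at least $1/(8n)$, this is a Chernoff bound. Pack the other bins into at most $8n+1$ groups of mass at most $1/(4n)$. By another Chernoff bound, every group has empirical mass at most $1/(2n)$, which gives \eqref{eq:mass} for its members. The set $F=\{v:\hat\mu_v\le2m\}$ then has the stated properties.

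Let $\hat\xi$ and $\hat\xi'$ be the empirical residuals on $F$ from two more batches, and let $\hat S=\langle\hat\xi,\hat\xi'\rangle$. The vector $\hat\xi$ is an average of $n'$ independent vectors of norm at most $\sqrt2$. So $\E\|\hat\xi-\xi\|\le\sqrt{2/n'}$, and McDiarmid's inequality gives $\|\hat\xi-\xi\|^2\le1/n$ with probability $1-\eps^3$.

For a fixed $a=(a_v)_{v\in F}$, the number $\langle a,\hat\xi\rangle$ is an average of independent terms that are bounded by $\sqrt2\|a\|$ and have second moment at most $8m\|a\|^2$. Since $m\ge1/n$, Bernstein's inequality gives
\[
|\langle a,\hat\xi-\xi\rangle|\le\|a\|\sqrt{m/n}
\]
with probability $1-\eps^3$. Taking $a=\xi$ gives $\langle\hat\xi,\xi\rangle\ge S-\sqrt{Sm/n}\ge S/2-m/(2n)$. Applying the same inequality to $\hat\xi'$ with $a=\hat\xi$ gives
\[
|\hat S-S|\le\big(2\sqrt S+n^{-1/2}\big)\sqrt{m/n}\le S/2+3\sqrt m/n.\qedhere
\]
\end{proof}

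\begin{proof}[Proof of Lemma \ref{lem:merge}]
The output takes at most $N+(j+1)^d=O(N)$ values.

Projection onto $\Delta_k$ does not increase the distance to any label, and $\|\hat\xi\|^2\le2S+2/n$. Hence
\[
\Sq(g')-\Sq(g)\le-2\alpha\langle\hat\xi,\xi\rangle+4m\alpha^2\|\hat\xi\|^2\le-\frac34\alpha S+(\alpha+8\alpha^2)\frac mn.
\]

Let $\nu_v$ be the rounding error of bin $v$, and let $\xi^+_v=\xi_v-\mu_v(g'_v-g_v)$. Rounding increases $\Sq$ by
\[
\sum_{v\in F}\mu_v\|\nu_v\|^2-2\sum_{v\in F}\langle\nu_v,\xi^+_v\rangle.
\]
The first sum is at most $kN^{-2/d}$. The $\nu_v$ are independent and centered. By Hoeffding's inequality, the second sum is $O(\sqrt LN^{-1/d}\|\xi^+\|)$ in absolute value with probability $1-\eps^2$. Since $\|g'_v-g_v\|\le\alpha\|\hat\xi_v\|$,
\[
\|\xi^+\|\le\sqrt S+4m\alpha\|\hat\xi\|\le2\sqrt S+4m\alpha/\sqrt n.
\]
By the inequality of arithmetic and geometric means, rounding therefore costs at most
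\[
\frac{\alpha S}4+O\Big(L\big(1+\tfrac1\alpha\big)N^{-2/d}+\frac{\alpha^2m}n\Big).
\]
Snapping adds at most $4/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
Draw a batch, and call $v$ \emph{frequent} if $\hat\mu_v\ge2/n$. For a frequent bin, let $\hat y_v$ and $\bar y_v$ be its empirical and true mean labels, and let $r_v=(n\hat\mu_v)^{-1/2}\le1$. With probability $1-\eps^2$, inequality \eqref{eq:mass} holds and $\|\hat y_v-\bar y_v\|\le r_v$ for all frequent bins. The latter follows from Hoeffding's inequality after conditioning on the bins of the samples.

Let $C_0=\sqrt k+3$. Go through the frequent bins in decreasing order of $\hat\mu_v$. Whenever $\|g_v-\hat y_v\|>(C_0+2)r_v$, replace $g_v$ by a point of $\Delta_k\cap\frac1\lambda\mathbb Z^k$ that is within $C_0r_v$ of $\hat y_v$ and was not used in an earlier replacement.

We check that such a point exists. The $i$th frequent bin has $i\le n$ and $\hat\mu_v\le1/i$, so $\lambda r_v\ge\sqrt{ni}\ge i$. Let $j=\lceil\lambda r_v\rceil\le\lambda$. Round $(\lambda-j)\hat y_v$ to a nonnegative integer vector $a$ with the same sum, changing each coordinate by at most $1$. There are at least $j+1>i$ nonnegative integer vectors $z$ with sum $j$, and each satisfies
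\[
\|(a+z)/\lambda-\hat y_v\|\le(\sqrt k+\sqrt2j)/\lambda\le C_0r_v.
\]

Let $h_v$ be the final prediction for the inputs in bin $v$ of $g$. A replaced bin has $\|h_v-\bar y_v\|\le(C_0+1)r_v\le\|g_v-\bar y_v\|$. It follows that $\Sq(h)\le\Sq(g)$, and that $\mu_v\|h_v-\bar y_v\|\le\|\xi_v\|$ for all $v$.

Every frequent bin has $\|h_v-\bar y_v\|\le(C_0+3)r_v$ and $\hat\mu_v\ge\mu_v/2$. Every other bin has $\mu_v\le4/n$. In both cases, $\mu_v\|h_v-\bar y_v\|\lesssim\sqrt{\mu_v/n}$.

Distinct grid points lie in distinct bins. So each bin of $h$ consists of at most one replaced and one unreplaced bin of $g$, and the triangle inequality gives the bound on $\Err_p(h)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
There are $O(L)$ calls. This gives the sample bound and a total failure probability of $O(L\eps^2)\le\eps$. Assume that all calls succeed.

\medskip\noindent\emph{Accuracy in Steps 1 and 2.}
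Step 1 costs at most $4/\lambda$. If Step 2 is executed, then $\kappa(M)=\gamma$. Let $r=M^{-1/d}$, so that $m\le\max\{r,1/n\}$ and $\alpha=\min\{1,nr\}/32$. Then
\[
(\alpha+\alpha^2)m/n\le r/n\qquad\text{and}\qquad(1+1/\alpha)r^2\lesssim r^2+r/n.
\]
Since $n\ge\min\{\Phi(M),\Psi(M)\}\ge\Psi_4(M)$, we have $r^2+r/n\le2\kappa(M)$. By Lemma \ref{lem:merge}, Step 2 costs $O(L\gamma)+4/\lambda$.

\medskip\noindent\emph{Accuracy in Step 3.}
Every scale satisfies $N_*\le N\le M$. By Lemma \ref{lem:rate}(a) and (c), $n\ge\Psi(N)$ and $G\ge\omega$. In particular $G\ge1/n$, which means that $\sqrt m/n\le S_N$. Lemma \ref{lem:est} now gives
\begin{equation}\label{eq:test}
S\ge C_1LS_N/3\ \text{ if we merge},\qquad S\le3C_1LS_N\ \text{ if we do not}.
\end{equation}

The step size $\alpha=\min\{1,nS_N\}/(32m)$ satisfies
\[
\alpha\ge\frac1{32},\qquad\frac{\alpha m}n\le S_N,\qquad\alpha S_N=\frac1{32}\min\Big\{\frac{S_N}m,G\Big\}\ge\frac\omega{32}.
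\]
The first inequality uses $nS_N\ge\sqrt m\ge m$. For the last one we need $S_N/m\ge\omega$. If $m=1/N$, then $S_N/m=\eta_N^2$, which is at least $N^{-2/d}$ and at least $\eps^2\ge1/n$. If $m=1/n$, then $S_N/m=\sqrt G\ge\sqrt\omega\ge\omega$.

Since also $1/\lambda\le1/n\le\omega$, the positive terms in Lemma \ref{lem:merge} total $O(L\alpha S_N)$. By \eqref{eq:test}, the gain $\alpha S/2$ exceeds this total when $C_1$ is large. Thus Step 3 never increases $\Sq$.

\medskip\noindent\emph{Calibration.}
Let $g$ be the predictor passed to \textsc{Repair}. Number its bins in decreasing order of mass, so that $\mu_i\le1/i$, and put $a_i=\min\{\|\xi_i\|,\sqrt{\mu_i/n}\}$. By Lemma \ref{lem:repair}, it suffices to bound $\|a\|_p$.

If a block $I$ of $O(N)$ indices satisfies $\sum_{i\in I}a_i^2\lesssim LS_N$, then H\"older's inequality gives
\begin{equation}\label{eq:block}
\Big(\sum_{i\in I}a_i^p\Big)^{1/p}\lesssim N^{1/p-1/2}\sqrt{LS_N}=\sqrt L\,\eps.
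\end{equation}
Let $N_0=\min\{M,N_*\}$. Since $n\ge\Phi(N_0)$, we have $\sum_ia_i^2\le1/n\le S_{N_0}$. So \eqref{eq:block} applies to the first $O(N_0)$ indices.

Let $N'$ be the scale of the last merge, or $N'=M=\eps^{-q}$ if there was none. Every scale $N<N'$ of Step 3 was tested on the final $g$ without a merge, and its set $F$ contained all bins with $i\ge N$. By \eqref{eq:test}, the bound \eqref{eq:block} applies to any $O(N)$ of these bins. Either $N'=N_0$, or the largest such scale is at least $N'/2$. Hence, for any constant $C$, the indices up to $CN'$ are covered by $O(L)$ blocks that satisfy \eqref{eq:block}.

If there was a merge, then $g$ has $O(N')$ values and no indices remain. Otherwise the remaining bins have mass at most $\eps^q$, and over these bins
\begin{equation}\label{eq:tail}
\sum_i\|\xi_i\|^p\lesssim\sum_i\mu_i^p\le\eps^{q(p-1)}=\eps^p.
\end{equation}
Adding the contributions gives $\|a\|_p\lesssim L^{3/2}\eps$.
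\end{proof}

\section{Proof of Theorem \ref{thm:test}}

\begin{proof}
\emph{Lower bound.} A one-point domain gives $\Omega(\eps^{-2})$. Let $N$ be the largest $d$th power that is at most $c_1\eps^{-q}$, and let $n=c_2N^{2/3}$. Then \eqref{eq:hyp} holds, $m=1/n$, and $nG\le n^3/N^2=c_2^3$. By Lemma \ref{lem:info}(a) and \eqref{eq:P1}, the laws of $Z$ under $\cP(0,0)$ and $\cP_1$ are within distance $0.01$.

Under $\cP(0,0)$ we have $\Err_p(f)=0$. Under $\cP_1$, Lemma \ref{lem:must} with $h=f$ gives $\Err_p(f)>\eps$ with probability $1-o(1)$. The Poisson sample has at least $n/2$ elements with probability $1-o(1)$, so no tester succeeds with $n/2=\Omega(\eps^{-2q/3})$ samples.

\medskip\noindent\emph{Upper bound.} Let $n=\lceil\eps^{-\max\{2,2q/3\}}\rceil$. Checking the endpoints shows that $n\ge\max\{\Psi_3(N),\Psi_4(N)\}$ for all $N\in[1,\eps^{-q}]$. Equivalently, $\sqrt m/n\le S_N$.

Run $\textsc{Estimate}(f,N)$ for every power of two $N$ in this interval, and accept if $\hat S\le3S_N$ each time. With probability $1-O(L\eps^2)$, all calls succeed. In that case the test accepts if $\Err_p(f)=0$.

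Conversely, if it accepts, then $S\le12S_N$ at every scale. Number the bins in decreasing order of mass. Apply \eqref{eq:block} with $a_i=\|\xi_i\|$ to the blocks $[N,2N)$, and apply \eqref{eq:tail} to the remaining bins. This gives $\Err_p(f)\lesssim L^{3/2}\eps$. Running the test with $\eps/L^2$ in place of $\eps$ completes the proof.
\end{proof}

\end{document}
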